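# A Short Proof of the Quasi-PTAS for Unsplittable Flow on Line and Cycle Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bansal, Chakrabarti, Epstein and Schieber proved that the Unsplittable Flow Problem (UFP) on line graphs and cycles has a deterministic quasi-polynomial time approximation scheme when the capacities and resource requirements are quasi-polynomially bounded integers. We give a short, self-contained proof of their theorem, using the bound on the resource requirements only.

The algorithm is a single longest-path computation, the same for lines and for cycles. Its analysis rests on an elementary doubling argument about nested sets. It uses no linear programming, does not separate large demands from small ones, and does not round or classify profits, requirements or densities.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

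**General Terms:** Algorithms, Theory

**Keywords:** unsplittable flow, approximation scheme, dynamic programming, linear grouping

## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

An instance of UFP has a graph with nonnegative integer edge capacities $c_e$, and $n$ demands. Demand $i$ has two terminals $s_i$ and $t_i$, a profit $w_i>0$, and a resource requirement, or *size*, $\rho_i\in\{1,\dots,L\}$. A solution chooses a set $S$ of demands and, for each of them, one path between its terminals. It is *feasible* if the sizes of the demands routed through each edge $e$ sum to at most $c_e$. We wish to maximize $w(S):=\sum_{i\in S}w_i$, and write $\mathrm{OPT}$ for the maximum.

On a line graph, UFP models the selection of jobs with fixed start and finish times that share a resource whose supply varies over time. On an undirected cycle it models admission control in a ring network, where one must also decide which way around the ring each accepted demand travels.

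### 1.2 Background and Prior Work

UFP on one edge is Knapsack, so the problem is NP-hard. The first constant-factor algorithms for lines needed uniform capacities (see [6]) or the *no-bottleneck assumption* that every size is at most every capacity [7, 8]. Bansal, Chakrabarti, Epstein and Schieber [2] gave a quasi-polynomial time approximation scheme (QPTAS) for lines and cycles with quasi-polynomially bounded integer sizes and capacities, under neither assumption.

Stronger results have since been proved for lines. Batra et al. [3] removed the bound on the sizes. Grandoni, Mömke and Wiese reduced the running time to $n^{O_\varepsilon(\log\log n)}$ [10] and then obtained a PTAS [11]. We do not recover these later results.

The scheme of [2] splits the demands crossing the middle edge into classes of similar profit density. In each class it guesses the large demands, guesses a step function for the small ones, and fills that step function by rounding a linear program. It then recurses on the two halves. Undirected cycles require a second recursion and a further rounding argument, based on the work of Schrijver, Seymour and Winkler [14].

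The pattern of classifying, guessing and recursing reappears in [3], and in the QPTAS of Höhn, Mestre and Wiese [13] for the covering version. It also appears in the work of Armbruster et al. [1] on time windows. Their Lemma 5 is the closest relative we know of our key lemma. It uses linear grouping, in place of a linear program, for demands of equal size and equal profit that share an edge. In that paper the sizes are equalized by resource augmentation.

### 1.3 Our Work

We prove the following statement, which contains the main theorem of [2].

**Main Theorem.** *Let $0<\varepsilon<1$. For UFP on a line graph or on an undirected or directed cycle, with integer sizes in $[1,L]$, a deterministic algorithm finds a feasible solution of profit at least $(1-\varepsilon)\mathrm{OPT}$ in time*
$$2^{O(\varepsilon^{-1}\log n\,\log^2(nL))}$$
*times a polynomial in the input length. In particular, there is a QPTAS when $L\le 2^{\mathrm{polylog}(n)}$.*

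The capacities and profits need not be bounded, and the no-bottleneck assumption is not made.

**Our Techniques and Comparison with Earlier Work:** Bellman's dynamic program for Knapsack [4] solves UFP exactly if its state is the whole vector of edge loads. Our algorithm is this dynamic program, restricted to vectors with a short description. Its output is feasible by construction, so the only task is to show that the restriction costs little.

To show this, we delete a few demands of an optimal solution and lengthen the others, so that the demands passing any point end at only a few places. The key case is that of nested routes. We list them from longest to shortest and cut the list into blocks. The first demand of a block is always kept, and the rest of the block has little profit. If the room freed by earlier deletions suffices, we lengthen the rest of the block to match its first demand. Otherwise we delete the rest of the block, which *more than doubles the freed room*. Only logarithmically many blocks can therefore suffer a deletion.

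This argument does not require the demands to resemble one another. It replaces the preprocessing of profits, the density classes and the large/small distinction of [2], as well as the size and profit classes of [1, 13]. The dynamic program replaces both recursions and both linear programs of [2].

Several ingredients are borrowed. Grouping demands by repeated bisection, using profiles with few steps, and deleting long demands to make room all come from [2]. So does the observation that a demand with both terminals in an arc of a cycle loads the rest of the cycle uniformly. Rounding a block up to its first member is the linear grouping of Fernandez de la Vega and Lueker [9]. Giving up a little profit to create slack is the theme of [12], and left-to-right dynamic programs are standard for large demands [6, 7]. Our contribution is the doubling rule and its use in one dynamic program for all demands and both kinds of graph. The proof invokes no outside result.

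Section 2 defines the states of the dynamic program. Section 3 modifies an optimal solution, and Section 4 presents and analyzes the algorithm.

## 2. PRELIMINARIES

Assume that $n\ge2$ and that each demand has distinct terminals, since a demand with equal terminals can be accepted for free. The two edges at a non-terminal vertex can be merged into one with the smaller capacity, and a non-terminal end of a line can be dropped. So we may assume that the graph has $m\le 2n$ edges.

Number the vertices $0,\dots,m$ from left to right, and let edge $e\in\{1,\dots,m\}$ join $e-1$ and $e$. On a cycle, $m$ is a second name for vertex $0$ and is not used to name terminals. Name the terminals and order the demands so that
$$s_i<t_i\ \text{ for all } i,\qquad s_1\le s_2\le\dots\le s_n .$$

Write $(a,b]$ for the edge set $\{a+1,\dots,b\}$. The *inner route* of demand $i$ is $(s_i,t_i]$, and its *outer route* is the complement $(0,s_i]\cup(t_i,m]$. On a line, only the inner route is *permitted*. On an undirected cycle both are, and on a directed cycle the orientation determines which one is. From now on the kind of graph plays no other role.

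A *profile* is a vector $y\in\mathbb Z^m$ indexed by the edges, and profiles are compared coordinatewise. Examples are the capacity vector $c$ and the indicator vector $\chi(A)$ of an edge set $A$. A vertex $v\in\{1,\dots,m-1\}$ is a *step* of $y$ if $y_v\ne y_{v+1}$. For a vertex $x$, let $y^{\le x}$ be the profile that equals $y$ on $(0,x]$ and is zero on $(x,m]$. We fix the parameters
$$q:=\lceil\varepsilon^{-1}\log_2(nL+1)\rceil,\qquad h:=\lceil\log_2(m+1)\rceil,\qquad K:=2hq+1 .$$

**Definition 2.1.** A *state* is a profile $u\le c$ of the form $u=c^{\le x}+z$, where $x$ is a vertex and $z$ is a profile with entries in $[-nL,nL]$ and at most $K$ steps.

A state is specified by $x$, the positions of the steps of $z$, and the values of $z$ on its at most $K+1$ constant pieces. This gives the following count.

**Fact 2.2.** *There are at most $N:=(m+1)\,m^K(2nL+1)^{K+1}$ states, and they can be listed in time $N$ times a polynomial in the input length and $K$.* ∎

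## 3. TWO LEMMAS ABOUT LENGTHENING ROUTES

Both lemmas of this section are used only in the analysis. The first is the doubling argument. The second applies it to an optimal solution.

**Lemma 3.1.** *Let $S$ be a set of demands, and let $A_i$, for $i\in S$, be edge sets that are totally ordered by inclusion. Then there are a subset $T\subseteq S$ and a map $\lambda:T\to S$ such that*

1. *$\lambda$ takes at most $q$ values, and $A_i\subseteq A_{\lambda(i)}$ for all $i\in T$;*
2. *$w(T)\ge(1-\varepsilon)\,w(S)$;*
3. *$\sum_{i\in T}\rho_i\,\chi(A_{\lambda(i)})\le\sum_{i\in S}\rho_i\,\chi(A_i)$.*

**Proof.** List $S$ from the largest set $A_i$ to the smallest, and cut the list greedily into *blocks*. A block consists of the next demand in the list, called its *leader*, and the longest (possibly empty) run of subsequent demands with total profit at most $w(S)/q$, called its *followers*. For each block but the last, its followers and the next leader together have profit greater than $w(S)/q$. These sets are disjoint, so there are fewer than $q$ of them. Hence there are at most $q$ blocks.

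Process the blocks in order, always keeping the leader. Let $R$ be the total size of the demands deleted so far, and let $r$ be the total size of the followers in the current block.

> If $r\le R$, keep these followers. If $r>R$, delete them all.

Let $T$ be the set of kept demands, and let $\lambda(i)$ be the leader of the block containing $i$. Property 1 holds by construction.

Sizes are integers, so each deletion raises $R$ to at least $2R+1$. After $d$ deletions we have $2^d-1\le R\le nL$, and thus $d\le\log_2(nL+1)\le\varepsilon q$. Each deletion loses profit at most $w(S)/q$. This proves property 2.

For property 3, fix an edge $e$. If no $A_i$ contains $e$, both sides vanish at $e$. Otherwise, consider the last block whose leader's set contains $e$, and let $R$ and $r$ be the values compared at that block.

- Later blocks contribute nothing to either side at $e$.
- In earlier blocks every $A_i$ contains $e$. Together they contribute exactly $R$ less to the left side than to the right.
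- The block itself contributes at most $r\le R$ more to the left side than to the right if its followers are kept. If they are deleted, it contributes no more to the left side than to the right.

Adding these contributions proves property 3. ∎

**Lemma 3.2.** *There are a set $T$ of demands with $w(T)\ge(1-\varepsilon)\mathrm{OPT}$, a permitted route $P_i$ for each $i\in T$, and profiles $f_1,\dots,f_n$ with entries in $[0,L]$, such that*

1. *$f_i\ge\rho_i\chi(P_i)$ for all $i\in T$, and $f_1+\dots+f_n\le c$;*
2. *$f_i$ has no step $v<s_i$;*
3. *for every vertex $x$, at most $2hq$ vertices $v>x$ are steps of some $f_i$ with $s_i\le x$.*

**Proof.** Fix an optimal solution, with routes $P_i$. Bisect the range $\{0,\dots,2^h-1\}$ repeatedly. Call the resulting intervals with at least two points, including the whole range, *dyadic*. Every vertex lies in $h$ dyadic intervals. Assign each demand of the optimal solution to the smallest dyadic interval containing both of its terminals. Split the demands assigned to each interval into two *groups*, according to whether $P_i$ is inner or outer.

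Consider a group $S$, and let $p$ be the first point of the right half of its interval. By minimality of the interval, $s_i<p\le t_i$ for all $i\in S$. Put $A_i:=P_i\cap(p,m]$. In an inner group $A_i=(p,t_i]$, and in an outer group $A_i=(t_i,m]$. Either way these sets are totally ordered by inclusion, so Lemma 3.1 applies. For each demand $i$ that it keeps, define
$$F_i:=\bigl(P_i\cap(0,p]\bigr)\cup A_{\lambda(i)}\ \supseteq\ P_i,\qquad f_i:=\rho_i\,\chi(F_i).$$
Do this for every group. Let $T$ be the set of all kept demands, and put $f_i:=0$ for $i\notin T$.

Each group retains a $1-\varepsilon$ fraction of its profit, so $w(T)\ge(1-\varepsilon)\mathrm{OPT}$. The sum of a group's profiles $f_i$ is at most the load of that group in the optimal solution. On $(0,p]$ this holds because we have only deleted demands, and on $(p,m]$ it is property 3 of Lemma 3.1. Summing over the groups gives property 1.

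The set $F_i$ is $(s_i,t_{\lambda(i)}]$ or its complement. Hence the only possible steps of $f_i$ are $s_i$ and $t_{\lambda(i)}>s_i$, which gives property 2.

Finally, suppose that $s_i\le x<v$ and that $v$ is a step of $f_i$. Then $v=t_{\lambda(i)}$. The dyadic interval of the group of $i$ contains both $s_i$ and $v$, so it contains $x$. At most $2h$ groups have an interval containing $x$, and in each of them $\lambda$ takes at most $q$ values. This gives property 3. ∎

## 4. THE FINAL ALGORITHM

The algorithm decides on the demands in the order $1,\dots,n$. A state in layer $i$ records the capacity set aside for the first $i$ demands, not all of which need be used.

> **Algorithm 1: UFP-SWEEP**
>
> 1. Form a directed graph with layers $0,\dots,n$. Layer $0$ holds only the zero profile. Every other layer holds a copy of each state.
> 2. For each $i\ge1$, each $u$ in layer $i-1$ and each $u'$ in layer $i$:
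>    - if $u\le u'$, add an unlabeled arc from $u$ to $u'$ of weight $0$;
>    - for each permitted route $P$ of demand $i$ with $u+\rho_i\chi(P)\le u'$, add an arc from $u$ to $u'$ of weight $w_i$, labeled $(i,P)$.
> 3. Find a maximum-weight path from layer $0$ to layer $n$. For each label $(i,P)$ on this path, route demand $i$ along $P$.

**Theorem 4.1.** *For integer sizes in $[1,L]$, UFP-SWEEP runs in time $2^{O(\varepsilon^{-1}\log n\log^2(nL))}$ times a polynomial in the input length.*

**Proof.** By Fact 2.2, the graph has $O(nN^2)$ possible arcs, each of which can be tested in polynomial time. The graph is acyclic, so a maximum-weight path is found in one pass through the layers. Since $m\le2n$, we have $\log N=O(K\log(nL))$ and $K=O(\varepsilon^{-1}\log n\log(nL))$. ∎

**Theorem 4.2.** *On a line or cycle with integer sizes in $[1,L]$, UFP-SWEEP returns a feasible solution of profit at least $(1-\varepsilon)\mathrm{OPT}$.*

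**Proof.** Consider any path $0=u_0,u_1,\dots,u_n$ through the layers. Its labels route each demand at most once, and their total profit is the weight of the path. The load placed by demand $i$ is at most $u_i-u_{i-1}$, so the total load is at most $u_n\le c$. The output is therefore feasible.

It remains to exhibit a path of weight at least $(1-\varepsilon)\mathrm{OPT}$. Take $T$, $P_i$ and $f_i$ from Lemma 3.2, and let $\sigma:=c-(f_1+\dots+f_n)\ge0$ be the unused capacity. Put $u_0:=0$ and
$$u_i:=f_1+\dots+f_i+\sigma^{\le s_i}\qquad(1\le i\le n).$$

We check that $u_i$ is a state. Since $\sigma$ and all the $f_j$ are nonnegative, $u_i\le c$. The profile $z:=u_i-c^{\le s_i}$ satisfies
$$z=\begin{cases}-(f_{i+1}+\dots+f_n)&\text{on }(0,s_i],\\[2pt] \phantom{-(}f_1+\dots+f_i&\text{on }(s_i,m].\end{cases}$$
Its entries lie in $[-nL,nL]$. For $j>i$ we have $s_j\ge s_i$, so $z$ has no step $v<s_i$, by property 2 of Lemma 3.2. For $j\le i$ we have $s_j\le s_i$, so $z$ has at most $2hq$ steps $v>s_i$, by property 3. Allowing one more step at $s_i$ gives at most $K$ in all, as required.

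Because $\sigma\ge0$ and the $s_i$ are nondecreasing, $u_i\ge u_{i-1}+f_i$ for every $i$. So the graph has an unlabeled arc from $u_{i-1}$ to $u_i$, and for $i\in T$ it also has one labeled $(i,P_i)$. Taking the labeled arc for each $i\in T$ gives a path of weight $w(T)\ge(1-\varepsilon)\mathrm{OPT}$. ∎

**Proof of the Main Theorem.** Combine Theorems 4.1 and 4.2. If $L\le2^{\mathrm{polylog}(n)}$, then $\log(nL)\le\mathrm{polylog}(n)$, and the running time is quasi-polynomial for every fixed $\varepsilon$. ∎

## 5. CONCLUDING REMARKS

For quasi-polynomially bounded integer sizes, the Knapsack dynamic program with a restricted set of states is already a QPTAS for UFP on lines and cycles. The bound $L$ was used twice: to count the states, and to count the doublings.

The second use cannot be removed from Lemma 3.1. Take unit profits, $\rho_i=2^i$ and $A_i=(0,n+1-i]$. On any edge outside $A_i$ the total load is less than $\rho_i$, so no set can be enlarged, and $\lambda$ must take at least $(1-\varepsilon)n$ values. It would be interesting to find an equally short proof of the QPTAS for unbounded sizes [3], or of the PTAS [11].
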